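# Adaptive sampling with several partitionings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive sampling estimates the size of a relation $R\subseteq\{1,\dots,n\}^r$ by fixing a set of coordinates, giving them random values, and counting the tuples that match. We call such a count a probe. With one set of coordinates, $O(D)$ probes suffice on average, where $D=n^r/|R|$. We ask what is gained by using several sets together. The arity $r$ and the relative error $\varepsilon$ are fixed, membership tests are allowed and count as probes, and costs are worst-case expected numbers of probes over relations with at least $n^r/D$ tuples.

Every family of coordinate sets has a critical error, given by a linear program. Below it, $\Theta(D)$ probes are needed when $D\le n$. Above it, $O(D^{1-1/r})$ probes always suffice. For the family of all $k$-element sets, we determine the cost up to a constant factor for every $\varepsilon$ and all large $n$ and $D$. For the family of all nonempty sets, the critical error is $1/(2^r-1)$. Any larger error is attainable with $O(\sqrt D)$ probes, and error $2^{-r/13}$ with $O(D^{5/r})$ probes. The case $r=2$ is the known factor-2 threshold for estimating the number of edges of a graph from its degrees.

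*Keywords:* Relational databases; Queries; Sampling; Lower bounds

## 1. Introduction

Let $R\subseteq[n]^r$ be the answer to a query, where $[n]=\{1,\dots,n\}$. A set $I\subseteq[r]$ of coordinates divides $R$ into $n^{|I|}$ classes, according to the values that the tuples take on $I$. Following Lynch [17], we call this division a partitioning and its classes partitions. The adaptive sampling algorithm of Lipton and Naughton [16] estimates $|R|$ from the sizes of randomly chosen partitions. Lynch [17, Theorem 4.1] showed that, whichever $I$ is used, it reaches any fixed relative error after examining an average of $O(D)$ partitions, where $D=n^r/|R|$. He then compared the running times given by different choices of $I$.

We ask what happens if one does not choose. Suppose an algorithm may compute partition sizes for every $I$ in a family $\mathcal F$, and may also test membership in $R$. For which families, and at which accuracies, can it improve on $D$?

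There is a reason to expect an improvement. Sampling misses the tuples that lie in a few very large partitions, and it is hard for a tuple to lie in a very large partition for every $I$ at once. On the other hand, some tuples will now be seen through several partitionings and others through only one, and the algorithm may be unable to tell which are which.

For graphs the outcome is known. Feige [9] showed that about $\sqrt D$ random degrees determine the number of edges to within a factor close to 2. He and Goldreich and Ron [11] showed that degrees alone cannot improve this factor in sublinear time. A factor of 2 corresponds to relative error $1/3$. We find the corresponding threshold for every arity and every family. It is

$$
\varepsilon^*(\mathcal F)=\min_{w\in\mathbb R^{\mathcal F}}\ \max_{\emptyset\ne C\subseteq[r]}\Big|\,1-\sum_{I\in\mathcal F:\ C\not\subseteq I}w_I\Big|. \tag{1}
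$$

For a fixed relative error below $\varepsilon^*(\mathcal F)$, and $D\le n$, Lynch's bound is optimal among all algorithms. For any fixed larger error, $O(D^{1-1/r})$ partitions suffice. This is proved in Section 3.

Section 4 gives the whole trade-off when $\mathcal F$ consists of all sets of size $k<r$. Put $\gamma_s=\binom rk/\binom{r-s}k$ for $0\le s\le r-k$, and $\gamma_{r-k+1}=\infty$. For large $n$ and $D$, a fixed approximation factor in $(\gamma_s,\gamma_{s+1}]$ costs

$$
\Theta\big(D^{k/r}+\min(n,D^{1/(s+1)})\big).
$$

Thus the cost is a staircase in the accuracy. The staircase disappears when $D\ge n^{r/k}$, where every fixed accuracy costs $\Theta(D^{k/r})$. The algorithm is a random walk among the partitionings.

Section 5 allows all partitionings. Here the critical error is $1/(2^r-1)$, and the cost falls steeply above it. Error $2^{-r}$ requires $\Theta(D)$ partitions when $D\le n$, while error $2^{-r/13}$ requires only $O(D^{5/r})$.

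All our bounds count partitions examined, and their constants depend on $r$ and the error. They yield savings in time when partition sizes can be obtained faster than by enumeration, for example from indices.

## 2. Partitions and probes

Fix $r\ge2$, $0<\varepsilon<1$, and a nonempty family $\mathcal F$ of nonempty subsets of $[r]$. For $a\in[n]^I$, let $R_a=\{x\in R:x_I=a\}$. A *probe* names $I\in\mathcal F\cup\{[r]\}$ and $a\in[n]^I$, and returns $|R_a|$. A probe with $I=[r]$ is a membership test.

For $1\le D\le n^r$, consider the algorithms that, on every $R$ with $|R|\ge n^r/D$, return an estimate within $\varepsilon|R|$ of $|R|$ with probability at least $2/3$. Let $Q=Q_{\mathcal F}(n,D,\varepsilon)$ be the least worst-case expected number of probes of such an algorithm. Taking medians raises the confidence to any fixed $p<1$. Lynch's theorem gives $Q=O(D)$.

Our lower bounds hold when $n$ and $D$ exceed a constant, and they allow the algorithm to know $D$. Our algorithms are not given $D$. On each nonempty $R$ they meet the stated bound with $D=n^r/|R|$.

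Write

$$
\rho=|R|/n^r,\qquad d(a)=|R_a|/n^{r-|I|},\qquad d_I(x)=d(x_I).
$$

Thus $d_\emptyset=\rho$, and $d_{[r]}$ is the indicator of $R$. Let $U$ be uniform in $[n]^r$ and $X$ uniform in $R$. For any function $F$,

$$
\mathbf E[d_I(U)F(U_I)]=\rho\,\mathbf E[F(X_I)]. \tag{2}
$$

A *step* is a pair $(A,v)$ with $A\subseteq[r]$ and $v\in[r]\setminus A$. It leads from $A$ to $A+v=A\cup\{v\}$. For $x\in R$, its *ratio* is

$$
\kappa_x(A,v)=d_{A+v}(x)/d_A(x)\le n.
$$

Given an integer $M\ge2$, call $x$ *regular* if

$$
1/M\le\kappa_x(A,v)\le M\kappa_x(B,v)\qquad\text{whenever }A\subseteq B,\ v\notin B.
$$

The first lemma is a pointwise form of the monotonicity and submodularity of entropy.

**Lemma 2.1.** *The probability that $X$ is not regular is at most $2r3^r/M$.*

**Proof.** Interpret $0/0$ as 0, and evaluate all densities at $U$. By (2),

$$
\mathbf E[1/\kappa_X(A,v)]\le\rho^{-1}\mathbf E[d_A]=1,
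\qquad
\mathbf E\Big[\frac{\kappa_X(A,v)}{\kappa_X(B,v)}\Big]\le\rho^{-1}\mathbf E\Big[\frac{d_{A+v}\,d_B}{d_A}\Big]=1.
$$

The last equality holds because, given $U_A$, the variables $d_{A+v}$ and $d_B$ are independent and both have mean $d_A$. Apply Markov's inequality to each of the at most $2r3^r$ conditions. □

Our algorithms begin with a rough estimate of $\rho$. Let $y_I\ge0$, for $I\in\mathcal F$, satisfy $\sum_{I\ni v}y_I\le1$ for every $v$, and suppose $\nu=\sum_Iy_I\ge1$. Finner's inequality [10] states that if each event $E_I$ depends only on $U_I$, then

$$
\mathrm{pr}\Big(\bigcap_I E_I\Big)\le\prod_I\mathrm{pr}(E_I)^{y_I}.
$$

**Lemma 2.2.** *There are an integer constant $c$ and an algorithm that makes $O(\rho^{-1/\nu})$ expected probes and returns $\lambda\in(0,1]$ such that*

$$
\mathrm{pr}(\lambda\le\rho\le c\lambda)\ge0.9,\qquad \mathbf E[(\rho/\lambda)^2]=O(1).
$$

**Proof.** For $\mu=1,\frac12,\frac14,\dots$, put $b=\mu^{1-1/\nu}$ and average $\lceil16|\mathcal F|\mu^{-1/\nu}\rceil$ independent copies of

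$$
Y=\sum_{I\in\mathcal F}\min(d_I(U),b).
$$

Stop when the average is at least $\mu$, and return $\lambda=\mu/(40|\mathcal F|)$. Since $\mathbf E[Y]\le|\mathcal F|\rho$, Markov's inequality and a geometric sum give $\mathrm{pr}(\lambda>\rho)\le1/20$.

Suppose $\rho\ge2^{\nu+1}\mu$. If at least half the tuples of $R$ have $d_I\le b$ for some $I\in\mathcal F$, then $\mathbf E[Y]\ge\rho/2\ge2\mu$ by (2). Otherwise, with probability at least $\rho/2$, we have $d_I(U)>b$ for all $I\in\mathcal F$. By Finner's inequality, some $I$ then satisfies

$$
\mathrm{pr}(d_I(U)>b)\ge(\rho/2)^{1/\nu}\ge2\mu^{1/\nu},
$$

and again $\mathbf E[Y]\ge2\mu$. Since $\mathbf{Var}[Y]\le|\mathcal F|b\,\mathbf E[Y]$, Chebyshev's inequality shows that the round fails to stop with probability at most $1/8$.

The algorithm therefore survives $j$ such rounds with probability at most $8^{-j}$. From one round to the next, $\rho/\mu$ doubles and the cost at most doubles. All the assertions follow. □

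**Lemma 2.3.** *Let $T$ be nondecreasing, with $T(tx)\le tT(x)$ for $t\ge1$, and let $\varepsilon'<\varepsilon$ be constant. Suppose that to each $\lambda\in(0,1]$ we can associate a positive integer $N$ and a random trial with outcome $Y$ such that*

1. *$N$ trials take $O((1+\rho/\lambda)T(1/\lambda))$ expected probes;*
2. *if $\lambda\le\rho\le c\lambda$, then $|\mathbf E[Y]-\rho|\le\varepsilon'\rho$ and $\mathbf E[Y^2]=O(N\rho^2)$.*

*Then $Q=O(D^{1/\nu}+T(D))$.*

**Proof.** Obtain $\lambda$ from Lemma 2.2, and return $n^r$ times the average of $O(N)$ trials. By Chebyshev's inequality, the confidence can be made at least $0.9^2$. Since $T(1/\lambda)\le(1+\rho/\lambda)T(1/\rho)$, the trials cost $O(\mathbf E[(1+\rho/\lambda)^2]\,T(1/\rho))=O(T(1/\rho))$. □

The lower bounds all use the following standard argument.

**Lemma 2.4.** *Fix a default answer for every probe. Let $R'$ and $R''$ be random relations of fixed sizes, both at least $n^r/D$, with $|R'|-|R''|>\varepsilon(|R'|+|R''|)$. Suppose that, for each of the two relations, every probe has its default answer with probability at least $1-\beta$. Then $Q=\Omega(1/\beta)$.*

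**Proof.** The intervals of correct estimates for $R'$ and $R''$ are disjoint. Abort an optimal algorithm if it attempts more than $20Q$ probes. This loses at most $1/20$ in confidence. Now run it on the default answers. This run coincides with the run on either relation except with probability $20Q\beta$. Its output therefore lies in each interval with probability at least $2/3-1/20-20Q\beta$, and this quantity cannot exceed $1/2$. □

## 3. The critical error

We first construct relations whose large partitions occur in prescribed partitionings. An *$s$-pattern* is a sequence $(C_1,\dots,C_s)$ of nonempty subsets of $[r]$. A set $I$ *avoids* the pattern if it contains none of them.

**Lemma 3.1.** *Fix two lists of $s$-patterns, of lengths $\ell'>\ell''$. Suppose each $I\in\mathcal F$ avoids equally many patterns on the two lists. If $\varepsilon<(\ell'-\ell'')/(\ell'+\ell'')$, then $Q=\Omega(\min(n,D)^{1/s})$.*

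**Proof.** By repeating both lists many times and adding one common pattern, we may assume $\ell''\ge1$. Let

$$
m=\big\lfloor(\min(n,D)/(2^r\ell'))^{1/s}\big\rfloor,
$$

and let $n'\ge n/2$ be the largest multiple of $\ell'm^s$ not exceeding $n$. Give each element of $[n']$ a label $(u,g_1,\dots,g_s)\in\mathbb Z_{\ell'}\times\mathbb Z_m^s$, using all labels equally often.

Take either list. Write its length as $\ell$ and its patterns as $(C_{j1},\dots,C_{js})$ for $0\le j<\ell$. Choose independent uniform $t_{je}\in\mathbb Z_m$. Put $x\in[n']^r$ in the relation if $j=\sum_vu(x_v)\bmod\ell'$ is less than $\ell$ and

$$
\sum_{v\in C_{je}}g_e(x_v)=t_{je}\qquad(e=1,\dots,s). \tag{3}
$$

The relation has exactly $\ell(n')^r/(\ell'm^s)\ge n^r/D$ tuples.

A probe that uses a value outside $[n']$ returns 0, which we take as its default answer. Consider any other probe, on the set $I$. Except with probability $\ell's/m$, it violates every equation (3) for which $C_{je}\subseteq I$. In that event a membership test returns 0.

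If $I\ne[r]$, complete the probe to a uniform tuple in $[n']^r$. Then $j$ is uniform and independent of the labels $g_e$. The equations of a pattern avoided by $I$ hold with probability $m^{-s}$, and those of any other pattern fail. The answer is therefore $(n')^{r-|I|}/(\ell'm^s)$ times the number of patterns avoided by $I$. This is the same for both lists, and we take it as the default. Lemma 2.4 applies. □

We turn to the algorithm. Let $w$ attain the minimum in (1). Given $\lambda$, put

$$
b_0=\lambda^{1-1/r},\qquad b=M^r(c\lambda)^{1/r}.
$$

Call $I\in\mathcal F$ *heavy* for $x$ if $d_I(x)>b$, and *medium* if $b_0\le d_I(x)\le b$. Let $\mu(x)$ be the number of medium sets, and let $V(x)$ be the sum of $w_I$ over the sets that are not heavy.

**Lemma 3.2.** *If $\rho\le c\lambda$, $x\in R$ is regular, and $\mu(x)=0$, then $|1-V(x)|\le\varepsilon^*(\mathcal F)$.*

**Proof.** Let $C$ be the intersection of the heavy sets, or $[r]$ if there are none. If $v\notin C$, some heavy set omits $v$, so regularity gives $d_{[r]-v}(x)>M^{1-r}b$. Hence, for every $A$ not containing $v$,

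$$
\kappa_x(A,v)\le M\kappa_x([r]-v,v)=M/d_{[r]-v}(x)<(c\lambda)^{-1/r}.
$$

Let $C\subseteq J\ne[r]$. Multiplying these inequalities along a chain of steps from $J$ to $[r]$ gives

$$
d_J(x)>(c\lambda)^{(r-|J|)/r}.
$$

This is false for $J=\emptyset$, so $C\neq\emptyset$. It also shows that $d_J(x)\ge b_0$ for every $J\supseteq C$, the case $J=[r]$ being trivial. Since no set is medium, the heavy sets are exactly the members of $\mathcal F$ that contain $C$. The lemma follows from (1). □

The weights can thus exceed their promised error on a regular tuple only if it lies in a medium partition. Such a partition is dense enough to be searched by membership tests, and the error can then be corrected. One trial is as follows.

**Algorithm 1.**

1. Set $Y\leftarrow0$ and choose $U$ uniformly in $[n]^r$.
2. For each $I\in\mathcal F$ with $d_I(U)\le b$, add $w_Id_I(U)$ to $Y$.
3. For each $I\in\mathcal F$ that is medium for $U$, do the following with probability $d_I(U)/b$. Draw uniform tuples $x$ with $x_I=U_I$ until $x\in R$. Then add $b(1-V(x))/\mu(x)$ to $Y$.
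4. Return $Y$.

**Theorem 3.1.** *For every family $\mathcal F$:*

1. *If $\varepsilon<\varepsilon^*(\mathcal F)$, then $Q=\Omega(\min(n,D))$. In particular, $Q=\Theta(D)$ when $D\le n$.*
2. *If $\varepsilon>\varepsilon^*(\mathcal F)$, then $Q=O(D^{1-1/r})$.*

**Proof.** Suppose $\varepsilon<\varepsilon^*$. Linear programming duality gives integers $\xi_C$, indexed by nonempty $C$ and not all zero, such that

$$
\sum_{C\not\subseteq I}\xi_C=0\quad(I\in\mathcal F),\qquad \sum_C\xi_C=\varepsilon^*\sum_C|\xi_C|.
$$

Put $|\xi_C|$ copies of the 1-pattern $(C)$ on the first list if $\xi_C>0$, and on the second if $\xi_C<0$. Lemma 3.1 proves part 1.

Suppose $\varepsilon>\varepsilon^*$. Then $\varepsilon^*<1$, so taking $C=\{v\}$ in (1) shows that each $v$ is omitted by some $I_v\in\mathcal F$. Giving weight $1/(r-1)$ to each of $I_1,\dots,I_r$, with multiplicity, we may use $\nu=r/(r-1)$.

By (2), the outcome of Algorithm 1 has mean

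$$
\rho\,\mathbf E\big[V(X)+\mathbf 1_{\mu(X)>0}(1-V(X))\big].
$$

Let $\lambda\le\rho\le c\lambda$. By Lemmas 2.1 and 3.2, this mean differs from $\rho$ by at most

$$
\big(\varepsilon^*+(1+\|w\|_1)2r3^r/M\big)\rho.
$$

Fix $M$ so that the coefficient is less than $\varepsilon$. Also $|Y|=O(b)$ and $\mathbf E[|Y|]=O(\rho)$, so $\mathbf E[Y^2]=O(b\rho)$.

For each $I$, the search in step 3 is started with probability at most $\rho/b$, and it takes at most $1/b_0$ tests on average. Thus, for every $\lambda$, a total of $N=\lceil b/\lambda\rceil$ trials take

$$
O\big(b/\lambda+\rho/(\lambda b_0)\big)=O\big((1+\rho/\lambda)\lambda^{1/r-1}\big)
$$

expected probes. Apply Lemma 2.3 with $T(x)=x^{1-1/r}$. □

The critical error has an interpretation in approximation theory. Let $z\in\{0,1\}^r$ be the indicator of the complement of $C$. The sum in (1) is then $\sum_Iw_I(1-\prod_{v\notin I}z_v)$.

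Suppose $\mathcal F$ consists of the sets that leave at most $t<r$ coordinates free. These sums are then all the multilinear polynomials of degree at most $t$ that vanish at $(1,\dots,1)$. Hence $\varepsilon^*(\mathcal F)$ is within a factor 2 of the least error of a degree-$t$ approximation to AND. The degree needed for error $\varepsilon\in[2^{-r},1/3]$ is $\Theta(\sqrt{r\log(1/\varepsilon)})$, with absolute constants [3,13]. This governs how many coordinates must be left free before Lynch's bound can be improved.

## 4. Partitionings on $k$ coordinates

In this section $1\le k<r$, and $\mathcal F$ is the family of all $k$-element sets. Uniform weights $y_I$ give $\nu=r/k$. Define

$$
\gamma_s=\binom rk\Big/\binom{r-s}k,\qquad \varepsilon_s=\frac{\gamma_s-1}{\gamma_s+1}\qquad(0\le s\le r-k),
$$

and $\varepsilon_{r-k+1}=1$.

### 4.1. A random walk among partitionings

Fix $s\le r-k$. Given $\lambda$, put

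$$
T(x)=x^{k/r}+\min(n,x^{1/(s+1)}),\qquad q_0=M^rT(1/\lambda),\qquad q=\lceil Mq_0\rceil,\qquad b=cM^k\lambda^{1-k/r}.
$$

**Lemma 4.1.** *Let $\lambda\le\rho\le c\lambda$, and let $x\in R$ be regular. There is $S\subseteq[r]$ with $|S|\ge r-s$ such that*

1. *$\kappa_x(A,v)\le q$ whenever $A+v\subseteq S$;*
2. *$d_I(x)\le b$ for some $k$-element set $I\subseteq S$.*

**Proof.** Start with $S=[r]$. As long as some $v\in S$ has $\kappa_x(S-v,v)>q_0$, delete such a $v$. After $j$ deletions, $d_S(x)\le q_0^{-j}$. Regularity also gives $d_S(x)\ge M^{-r}\rho\ge M^{-r}\lambda$.

If $q_0\ge n$, nothing is deleted. Otherwise $q_0>M^r\lambda^{-1/(s+1)}$, and the two bounds are incompatible for $j=s+1$. So the process ends with $j\le s$, and part 1 follows from regularity.

Since $q_0\ge\lambda^{-1/r}$, we have

$$
d_S(x)/\rho\le\lambda^{j/r-1}=\lambda^{-|S|/r}.
$$

Build $S$ from $\emptyset$ by adding its elements in increasing order. The ratios of these steps have product $d_S(x)/\rho$, so the $k$ smallest have product at most $\lambda^{-k/r}$. Let $I$ consist of the corresponding elements. If $I$ alone is built in the same order, regularity shows that each ratio grows by a factor of at most $M$. Thus $d_I(x)\le\rho M^k\lambda^{-k/r}\le b$. □

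The states of the walk are the assignments $z$ to $k$ coordinates that have $d(z)>0$. Let $\pi$ be the distribution of $X_I$, where $I$ is uniform in $\mathcal F$. For an assignment $a$ to $k-1$ coordinates, let $E_a$ be the set of its $e=(r-k+1)n$ extensions to one more coordinate. The average of $d$ over $E_a$ is $d(a)$.

A *move* from $z$ deletes a uniformly chosen coordinate, leaving an assignment $a$. It then probes $q$ independent uniform members of $E_a$. From these $q$ candidates and $z$ itself, it selects one with probability proportional to $d$.

Suppose $z$ has distribution $\pi$. Then $(a,z)$ is distributed as $(X_A,X_{A+v})$ for a uniform step $(A,v)$ with $|A|=k-1$. Given $a$, the distribution of $z$ is $\pi_a(z)=d(z)/(e\,d(a))$. The probability, given $a$, of moving from $z$ to $z'\ne z$ is

$$
P_a(z,z')=\frac qe\,\mathbf E\Big[\frac{d(z')}{d(z)+d(z')+W}\Big],
$$

where $W$ is the total density of $q-1$ independent candidates. Thus $\pi_a(z)P_a(z,z')$ is symmetric in $z$ and $z'$, and the walk is reversible with respect to $\pi$.

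Let $G_a$ be the set of states $z\in E_a$ with $d(z)\le q\,d(a)$. Since $\mathbf E[W]=(q-1)d(a)$, Jensen's inequality gives

$$
P_a(z,z')\ge\pi_a(z')/3\qquad(z,z'\in G_a,\ z\ne z'). \tag{4}
$$

Let $\Lambda$ be the set of states with $d(z)\le b$. For the walk $Z_0,Z_1,\dots$ started from $\pi$, let $\tau$ and $\tau^+$ be the first times $i\ge0$ and $i\ge1$, respectively, at which $Z_i\in\Lambda$. By reversibility,

$$
\mathrm{pr}(\tau=i)=\mathrm{pr}(Z_0\in\Lambda,\ \tau^+>i).
$$

In particular this probability is nonincreasing in $i$. Summing it gives a truncated form of Kac's formula [12]:

$$
\mathrm{pr}(\tau<t)=\mathbf E[\mathbf 1_{Z_0\in\Lambda}\min(\tau^+,t)]. \tag{5}
$$

The walk need not mix rapidly, and it need not be irreducible. The next lemma is all that we require of it.

**Lemma 4.2.** *If $\lambda\le\rho\le c\lambda$ and $t\ge1$, then*

$$
\mathrm{pr}(\tau<t)\ge\frac1{\gamma_s}-\frac{2r3^r}M-k\binom rk\Big(\frac3t\Big)^{1/4}.
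$$

**Proof.** Let $\phi(z)=\mathrm{pr}(\tau<t\mid Z_0=z)$. Then $\phi=1$ on $\Lambda$, and for $z\notin\Lambda$,

$$
\mathbf E[\phi(Z_1)\mid Z_0=z]-\phi(z)=\mathrm{pr}(\tau=t\mid Z_0=z).
$$

By stationarity,

$$
\mathbf E[(\phi(Z_1)-\phi(Z_0))^2]=2\,\mathbf E[(1-\phi(Z_0))(\phi(Z_1)-\phi(Z_0))]\le2\,\mathrm{pr}(\tau=t)\le2/t. \tag{6}
$$

Let $\bar\phi(a)$ be the mean of $\phi$ under $\pi_a$ conditioned on $G_a$, or 0 if $G_a$ is empty. Put

$$
V_a=\sum_{z\in G_a}\pi_a(z)(\phi(z)-\bar\phi(a))^2\le\pi_a(G_a).
$$

By (4), the left side of (6) is at least $\frac23\mathbf E[\pi_a(G_a)V_a]\ge\frac23\mathbf E[V_a^2]$. Hence $\mathbf E[V_a]\le(3/t)^{1/2}$.

For $x\in R$, define

$$
\Phi(x)=\sum|\phi(x_{A+v})-\bar\phi(x_A)|,
$$

where the sum is over the steps with $|A|=k-1$ and $\kappa_x(A,v)\le q$. There are $k\binom rk$ steps with $|A|=k-1$, so the Cauchy–Schwarz inequality gives

$$
\mathbf E[\Phi(X)]\le k\binom rk(3/t)^{1/4}.
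$$

Let $x$ be regular, and take $S$ and $I$ from Lemma 4.1. Then $\phi(x_I)=1$. Any $k$-element set $J\subseteq S$ is joined to $I$ by a simple path that alternates between $k$-element and $(k-1)$-element subsets of $S$. Each edge of this path is a step that contributes to $\Phi(x)$. By the triangle inequality, $\phi(x_J)\ge1-\Phi(x)$.

These sets $J$ make up at least a fraction $1/\gamma_s$ of $\mathcal F$. Averaging over $J\in\mathcal F$ and $x\in R$, and using Lemma 2.1, proves the lemma. □

**Algorithm 2.**

1. Choose $I\in\mathcal F$ and $z\in[n]^I$ uniformly, and probe $z$.
2. If $d(z)>b$, return 0. Otherwise, return 0 with probability $1-d(z)/b$.
3. Walk from $z$ until the walk returns to $\Lambda$ or has made $t$ moves.
4. Return $2b\gamma_s/(\gamma_s+1)$ times the number of moves made.

**Lemma 4.3.** *If $\varepsilon>\varepsilon_s$, then $Q=O(T(D))$. Membership tests are not needed.*

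**Proof.** By (2) and (5), the outcome $Y$ of Algorithm 2 has mean

$$
\frac{2\gamma_s}{\gamma_s+1}\,\rho\,\mathrm{pr}(\tau<t).
$$

This is at most $(1+\varepsilon_s)\rho$. By Lemma 4.2, for any $\eta>0$ we can fix constants $M$ and $t$ so that it is at least $(1-\varepsilon_s-\eta)\rho$ whenever $\lambda\le\rho\le c\lambda$. Take $\eta<\varepsilon-\varepsilon_s$.

Since $0\le Y\le2bt$, we have $\mathbf E[Y^2]=O(b\rho)$. Step 3 is reached with probability at most $\rho/b$. Thus $N=\lceil b/\lambda\rceil$ trials take $O(\lambda^{-k/r}+q\rho/\lambda)$ expected probes. Apply Lemma 2.3. □

### 4.2. Matching lower bounds

**Lemma 4.4.** *For every $\varepsilon<1$, $Q=\Omega(D^{k/r})$. If $1\le s\le r-k$ and $\varepsilon\le\varepsilon_s$, then $Q=\Omega(\min(n,D^{1/s}))$.*

**Proof.** For the first bound, put $h=\lceil nD^{-1/r}\rceil\le2nD^{-1/r}$, and fix an integer $K$ with $K^r-1>\varepsilon(K^r+1)$. Let $R'$ be a product of $r$ independent uniform subsets of $[n]$ of size $Kh$. Define $R''$ in the same way with size $h$. A probe has a nonzero answer with probability at most $(Kh/n)^k=O(D^{-k/r})$, so Lemma 2.4 applies.

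For the second bound, choose a prime $p\in[n/4,n/2]$, and identify $F=[p]$ with the field of that order. Put $h=\lceil4^rnD^{-1/s}\rceil$, and let $H$ be a uniform $h$-element subset of $[n]\setminus F$. Let $R'$ consist of the tuples over $F\cup H$ that have at least $s$ entries in $H$. Every assignment of values in $F$ to $k$ coordinates extends to exactly

$$
\sigma=\sum_{j\ge s}\binom{r-k}jh^jp^{r-k-j}
$$

tuples of $R'$. Note that $\sigma/p^{r-k}\le(1+h/p)^r-1=O(h/n)$, which is less than 1 for large $n$ and $D$.

Evaluating the polynomials of degree less than $k$ at $r$ distinct points gives a Reed–Solomon code in $F^r$. It has $p^{r-k}$ cosets, and each coset contains exactly one extension of every assignment of values in $F$ to $k$ coordinates. Let $R''$ be the union of $\sigma$ distinct cosets chosen uniformly.

The default answer is $\sigma$ for a probe on $k$ coordinates with all values in $F$, and 0 for every other probe. For $R'$, a probe departs from the default only if it uses an element of $H$. For $R''$, it departs only if it is a successful membership test. Both events have probability $O(h/n)=O(1/n+D^{-1/s})$.

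Finally,

$$
|R'|=\sum_{j\ge s}\binom rjh^jp^{r-j},\qquad
|R''|=\sum_{j\ge s}\binom{r-k}jh^jp^{r-j}\ge h^sp^{r-s}\ge n^r/D.
$$

For $s\le j\le r-k$ we have $\binom rj/\binom{r-k}j=\gamma_j\ge\gamma_s$, and the terms with $j>r-k$ occur only in $|R'|$. Hence $|R'|>\gamma_s|R''|$, and Lemma 2.4 applies. □

Since $k(r-k+1)\ge r$, we have $D^{1/(r-k+1)}\le D^{k/r}$. Lemmas 4.3 and 4.4 therefore give the following.

**Theorem 4.1.** *Let $\mathcal F$ be the family of all $k$-element sets, where $1\le k<r$. If $0\le s\le r-k$, $\varepsilon_s<\varepsilon\le\varepsilon_{s+1}$, and $\varepsilon<1$, then for all sufficiently large $n$ and $D\le n^r$,*

$$
Q=\Theta\big(D^{k/r}+\min(n,D^{1/(s+1)})\big).
$$

In particular, the critical error of this family is $\varepsilon_1=k/(2r-k)$. Taking $k=r-1$ shows that the exponent $1-1/r$ in Theorem 3.1 cannot be improved.

For example, let $r=6$, $k=2$, and $D\le n$. The cost is $\Theta(D)$ for $\varepsilon\le1/5$, it is $\Theta(D^{1/2})$ for $1/5<\varepsilon\le3/7$, and it is $\Theta(D^{1/3})$ for larger $\varepsilon$.

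**Corollary 4.1.** *For the same family, if $D\ge n^{r/k}$, then $Q=\Theta(D^{k/r})$ for every fixed $\varepsilon\in(0,1)$.*

Thus a 4-ary relation with $n^2$ tuples can be estimated to any fixed accuracy from $O(n)$ partitions on pairs of coordinates. The bound for a single partitioning is $O(n^2)$.

## 5. Using all partitionings

Now let $\mathcal F$ consist of all nonempty subsets of $[r]$. The singletons give $\nu=r$. We will combine the partitionings with alternating signs, so that most of the overcounting cancels.

Fix $0\le s<r$ and a constant $L$. Given $\lambda$, put $K=cM$ and

$$
q=\lceil K^r\lambda^{-1/(s+1)}\rceil K^i,
$$

where $i$ is uniform in $[L]$. Let $\tilde\kappa_x$ be $\kappa_x$ with one change: $\tilde\kappa_x(\emptyset,v)=d_{\{v\}}(x)/\lambda$. A step is *long* for $x$ if $\tilde\kappa_x>q$, and *short* otherwise. Let $\mathcal D(x)$ be the family of sets that can be built from $\emptyset$ by short steps, and put

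$$
Z(x)=\sum_{I\in\mathcal D(x)}(-1/2)^{|I|}.
$$

Call $x\in R$ *good* if it is regular and no value of $\tilde\kappa_x$ lies in $(q/K,q]$. These intervals are disjoint for different $i$. Hence $X$ fails to be good with probability at most

$$
2r3^r/M+r2^r/L. \tag{7}
$$

**Lemma 5.1.** *Let $\lambda\le\rho\le c\lambda$, and let $x$ be good. Then*

$$
|Z(x)|\le\delta_s:=2^{-r}\sum_{j=0}^s2^j\binom rj.
$$

*If $s=1$, then $|Z(x)-2^{-r}|\le2^{-r}$.*

**Proof.** The regularity inequalities hold for $\tilde\kappa_x$ with $K$ in place of $M$. This has two consequences.

(a) If $(A,v)$ is long, $A\subseteq B$, and $v\notin B$, then $(B,v)$ is long. Indeed, its ratio exceeds $q/K$, and therefore exceeds $q$.

(b) A chain of steps contains at most $s$ long ones. To see this, extend it to a chain from $\emptyset$ to $[r]$. The ratios have product $1/\lambda$, whereas $s+1$ long steps would make the product exceed $q^{s+1}K^{-r}\ge1/\lambda$.

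By (a), $\mathcal D=\mathcal D(x)$ is closed under taking subsets. For $A\subseteq B$, put

$$
Z(A,B)=\sum_{I\in\mathcal D:\ A\subseteq I\subseteq B}(-1/2)^{|I\setminus A|},
\qquad F(t,\sigma)=\sum_{j\le\sigma}2^j\binom tj.
$$

We claim that $2^t|Z(A,B)|\le F(t,\sigma)$ whenever $t=|B\setminus A|$ and every chain from $A$ to $B$ has at most $\sigma$ long steps. We use induction on $t$. If $A\notin\mathcal D$, the sum is 0. If $B\in\mathcal D$, it is $2^{-t}$.

Otherwise, take a minimal $C\notin\mathcal D$ with $A\subseteq C\subseteq B$, and take $v\in C\setminus A$. The step $(C-v,v)$ is long, so $(B-v,v)$ is long by (a). Chains from $A$ to $B-v$ therefore have at most $\sigma-1$ long steps. Since

$$
Z(A,B)=Z(A,B-v)-\tfrac12Z(A+v,B),
$$

we obtain

$$
2^t|Z(A,B)|\le2F(t-1,\sigma-1)+F(t-1,\sigma)=F(t,\sigma).
$$

This proves the claim. Taking $A=\emptyset$ and $B=[r]$ gives the first assertion, by (b).

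Now let $s=1$. Suppose $C_1$ and $C_2$ are distinct minimal sets outside $\mathcal D$, and take $v\in C_2\setminus C_1$. Every chain from $\emptyset$ to $C_1$ contains a long step. The step $(C_2-v,v)$ is long, and hence so is $((C_1\cup C_2)-v,v)$. This contradicts (b).

So either $\mathcal D$ contains every set and $Z(x)=2^{-r}$, or $\mathcal D=\{I:C\not\subseteq I\}$ for one nonempty $C$. In the second case,

$$
Z(x)=\sum_{I:\ C\not\subseteq I}(-1/2)^{|I|}=2^{-r}\big(1-(-1)^{|C|}\big). \tag{8}
$$

□

**Lemma 5.2.** *There is a trial with mean $\rho\,\mathbf E[1-Z(X)]$ that takes $O((1+\rho/\lambda)\lambda^{-1/(s+1)})$ expected probes. Its second moment is $O(\rho^2)$ when $\lambda\le\rho\le c\lambda$.*

**Proof.** Choose $q$ as above. It suffices to estimate $\rho\,\mathrm{pr}(I\in\mathcal D(X))$ without bias for each nonempty $I$, given $q$.

For each ordering $v_1,\dots,v_j$ of $I$, run a branching process that starts with the empty assignment. An assignment to $v_1,\dots,v_{l-1}$ draws $q$ independent uniform values for $v_l$ and probes the resulting extensions. An extension is kept with probability $\tilde\kappa/q$ if its step is short, where $\tilde\kappa$ is the ratio of the step. Otherwise it is discarded.

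The ratios telescope. Hence the expected number of copies of $a\in[n]^I$ in generation $j$ is $d(a)/(\lambda n^j)$ if all steps of the ordering are short for $a$, and 0 otherwise. Count a copy only if this is the lexicographically first ordering whose steps are all short for $a$. This can be checked with $2^j$ probes. By (2), $\lambda$ times the count, summed over the orderings, has the required mean.

Each number of offspring is binomial. Its mean is at most $\rho/\lambda$ for the empty assignment and at most 1 for every other assignment. There are at most $r$ generations, so the bounds on the cost and the second moment follow. □

**Theorem 5.1.** *Let $\mathcal F$ be the family of all nonempty subsets of $[r]$.*

1. *The critical error is $\varepsilon^*(\mathcal F)=1/(2^r-1)$.*
2. *If $\varepsilon>1/(2^r-1)$, then $Q=O(\sqrt D)$. If also $\varepsilon<1/(2^r-3)$ and $D\le n$, then $Q=\Theta(\sqrt D)$.*
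3. *If $0\le s<r$ and $\varepsilon>\delta_s$, then $Q=O(D^{1/(s+1)})$.*

**Proof.** We always have $|Z|\le2^r$. By (7), large constants $M$ and $L$ make the contribution of tuples that are not good as small as we wish. Lemmas 2.3, 5.1 and 5.2 then prove part 3. Taking $s=1$ and dividing the outcome by $1-2^{-r}$ proves the upper bound in part 2.

By (8), the weights $w_I=-(-1/2)^{|I|}/(1-2^{-r})$ have error $1/(2^r-1)$ in (1). Conversely, for every nonempty $I$,

$$
\sum_{C\not\subseteq I}(-1)^{|C|}=0. \tag{9}
$$

For any $w$, multiply the expression inside the absolute value in (1) by $(-1)^{|C|+1}$, and sum over the $2^r-1$ nonempty sets $C$. By (9) the result is 1, so some term has absolute value at least $1/(2^r-1)$. This proves part 1.

For the lower bound in part 2, put the 2-pattern $(C,C)$ on a first list for each $C$ of odd size, and on a second list for each nonempty $C$ of even size. By (9), every $I\in\mathcal F$ avoids equally many patterns on the two lists. Now use the identity

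$$
\mathbf 1_{1\notin I}+\mathbf 1_{2\notin I}-\mathbf 1_{\{1,2\}\not\subseteq I}=\mathbf 1_{I\cap\{1,2\}=\emptyset}.
$$

It allows us to delete the patterns for $\{1\}$, $\{2\}$ and $\{1,2\}$, and add $(\{1\},\{2\})$ to the first list. The lengths become $2^{r-1}-1$ and $2^{r-1}-2$, and Lemma 3.1 applies. □

**Corollary 5.1.** *With all partitionings available, relative error $2^{-r/13}$ is attainable with $O(D^{5/r})$ probes. Relative error $2^{-r}$ requires $\Theta(D)$ probes when $D\le n$.*

**Proof.** Take $s=\lfloor r/5\rfloor$. The entropy bound on binomial sums gives $\sum_{j\le s}\binom rj\le2^{0.722r}$, so $\delta_s\le2^{-0.078r}<2^{-r/13}$. The first assertion follows from part 3 of Theorem 5.1, and the second from part 1 and Theorem 3.1. □

## 6. Comparison to other sampling algorithms

The closest earlier results are those of Feige [9] and Goldreich and Ron [11] on degree queries. They correspond to $r=2$ and $k=1$, where Theorem 4.1 has the single threshold $\varepsilon_1=1/3$. Discarding unusually large partitions, and searching for $\rho$ by repeated halving, are ideas from this line of work. Step 3 of Algorithm 1 adapts Goldreich and Ron's correction for edges that are counted only once.

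Later algorithms reach arbitrary accuracy by using other kinds of access. Random neighbors are used in [8,11] for graphs, and incident edges are used by Barhum [1] for hypergraphs of bounded arity. Random edges are used by Beretta, Chakrabarty and Seshadhri [2] for graphs, and by Chakrabarty, LaPorte and Seshadhri [4] for arbitrary hypergraphs. Dell, Lapinskas and Meeks [6] give nearly tight bounds for oracles that test whether a set of vertices spans an edge. Each of these oracles can supply information that a probe does not, and our lower bounds do not apply to them. We know of no earlier determination of the critical error, or of the trade-off above it, for several partitionings of a relation of arity greater than two.

Several of our tools are borrowed. The link between truncated inclusion–exclusion and polynomial approximation is due to Linial and Nisan [15] and was developed further in [13]. In that work the available counts are prescribed. Here the algorithm may probe as it pleases, and Theorem 3.1 shows that a linear program of the same kind still decides what it can learn.

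The move in Section 4.1 is a standard multiple-proposal resampling move [18]. Return times have been used to estimate the size of a network [5], and Lemma 4.2 uses comparison along paths in the manner of [7]. The branching process in Lemma 5.2 is a variant of Knuth's estimator for the size of a tree [14].

## 7. Future work

Theorem 3.1 does not decide the case $\varepsilon=\varepsilon^*(\mathcal F)$. For the family of all $k$-element sets, Theorem 4.1 places it on the expensive side when $D\le n$, and it would be interesting to know whether this always happens.

The complete trade-off remains open for other families, including the family of all partitionings. We also do not know whether the exponent of $D$ takes only finitely many values for every fixed family.

Finally, we have charged one unit for each probe and have not optimized the dependence on $r$ and $\varepsilon$. Lynch assigns a separate cost $g_I(n)$ to each partitioning. Multiplying our upper bounds by the largest of these costs bounds the time spent on probes, but a better algorithm should favor the cheaper partitionings.
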